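# Optimal inference on the recurrence index of a diffusion with unknown nuisance drift

Claude

*Autonomous unpublished manuscript*

**Abstract:** We observe one path of $d\xi_t=\big(\vartheta\,\xi_t/(1+\xi_t^2)+g(\xi_t)\big)dt+dW_t$ up to time $n$. The function $g$ is unknown, and its tail integrals are bounded by $L(1+x^2)^{-\rho/2}$. The index $\alpha=\frac12-\vartheta$ decides between transience, null recurrence and ergodicity. For $\alpha>0$ we find the exact local asymptotic minimax risk for $\alpha$, measured by the probabilities of over- and underestimation (in the ergodic case, locally at $g=0$). If $\rho$ is only known to lie in a compact interval, we find the exact constant in the $\log\log n$ price of adaptation. Observations at integer times suffice to attain these bounds. For $\alpha\le0$ and continuous observation, the logarithmic rates of the model without nuisance remain attainable. At both boundaries of null recurrence we determine the asymptotically minimal error for deciding the type of the process.

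**AMS Mathematics Subject Classification:** 62M05, 62G20, 62C20, 60J60

&nbsp;

Höpfner and Kutoyants [HK 03] studied the model
$$
d\xi_t=b(\xi_t)\,dt+dW_t,\quad t\in[0,n],\qquad b=\vartheta f_1+g,\qquad f_1(x)=\frac{x}{1+x^2}. \tag{1}
$$
(A known constant diffusion coefficient is reduced to $1$ by rescaling time.) We call $\alpha:=\frac12-\vartheta$ the recurrence index. For $g=0$ and $0<\alpha<1$ the process is null recurrent, local asymptotic mixed normality (LAMN) holds, and the optimal error is of order $n^{-\alpha/2}$. They showed that this order persists if $g$ is unknown but supported by a known compact set. Höpfner and Zeller [HZ 17] dispensed with compact support, but assumed that $g$ lies in the span of finitely many known functions. They also observed that ignoring $g$ makes the estimator of $\vartheta$ inconsistent.

The index governs the norming constants and limit laws of the theory. One would therefore like to learn it without knowing the shape or the support of $g$. We solve this problem under the sole condition that the primitive of $g$ approaches its limits at $\pm\infty$ at speed $|x|^{-\rho}$. This is a quantitative form of assumption 1 i) in [HZ 17].

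**Example 1:** The condition holds with $\rho=1$ for $g(x)=\sin x/x$, and for $g=f_1p$ with any bounded periodic $p$ of mean zero. This includes the finite Fourier series of [HZ 17]. It holds with every $\rho$ for bounded $g$ with unknown compact support.

The optimal order of the error turns out to be as follows.

| index | type of $\xi$ | order of the error |
|---|---|---|
| $\alpha<0$ | transient | $(\log n)^{-1/2}$ |
| $\alpha=0$ | null recurrent | $(\log n)^{-1}$ |
| $0<\alpha<1$ | null recurrent | $n^{-\alpha\rho/(2\alpha+2\rho)}$ |
| $\alpha=1$ | null recurrent | $(n/\log n)^{-\rho/(2+2\rho)}$ |
| $\alpha>1$ | ergodic | $n^{-\rho/(2\alpha+2\rho)}$ |

Theorem 1 in section 3.1 gives the exact local minimax probability of over- or underestimation for $\alpha>0$ and known $(\rho,L)$. Theorem 2 gives the exact adaptive error probability when $\rho$ ranges over a compact interval. For $\alpha>1$ these exact values are local at $g=0$. For $0<\alpha<1$ the first is a Mittag-Leffler mixture of normal tails, and the second is the Mittag-Leffler distribution function itself. Theorem 3 shows that integer observation times suffice for both.

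Theorems 4 and 5 in section 4.1 treat the two boundaries and the transient range. For instance, the least sum of errors for deciding between $\alpha\ge h/\log n$ and $\alpha\le-h/\log n$, with $\alpha$ bounded, tends to $1-(1-e^{-h})e^{-h/(e^h-1)}$. The value is the same with and without the nuisance.

For null recurrent Markov chains, Karlsen and Tjøstheim [KT 01] estimate the index from the number of regenerations, at logarithmic speed. Bertail, Clémençon and Fernández [BCF 24] use the lengths of life cycles and obtain consistency and deviation bounds. We know of no earlier minimax theory for the index of a diffusion beyond [HK 03] and [HZ 17]. The logarithmic rates are known in the parametric square-root model [BK 12].

The closest analogue is the tail index of an iid sample. There the rate is due to Hall and Welsh [HW 84], and bounds on the minimax risk to Drees [Dr 01]. The order $\log\log n$ of the price of adaptation is due to Carpentier and Kim [CK 15], see also [BT 15]. Our risk criterion is that of Huber [Hu 68]. We use Donoho's link between minimax estimation and optimal recovery [Do 94]. The adaptive estimator is a variant of Lepski's method, cf. [LS 97] and [GN 97].

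## 1 The setting

We state the assumptions and define the estimators in section 1.1. The proofs follow in section 1.2.

### 1.1 Assumptions, types of recurrence, weights, some estimators

Put $F_1(x)=\frac12\log(1+x^2)$, so that $F_1'=f_1$. The starting point $x_0$ is fixed. We also fix an arbitrary $K>1$ and always take $\rho,L\in[1/K,K]$.

**Assumption 1:** The function $g$ is measurable and locally bounded. The improper integrals $G(x):=-\int_x^{\infty}g$ for $x>0$ and $G(x):=\int_{-\infty}^xg$ for $x\le0$ converge, and
$$
|G(x)|\le L\,e^{-\rho F_1(x)},\qquad x\in\mathbb R .
$$

Write $\mathcal B(\alpha,\rho,L)$ for the set of such drifts $b=(\frac12-\alpha)f_1+g$. The index $\alpha=\alpha(b)$ is determined by $b$. With $\Psi^\pm:=e^{-2G(0\pm)}\in[e^{-2L},e^{2L}]$ and $\Psi:=\Psi^++\Psi^-$, put
$$
m(x):=e^{2\int_0^xb}=\Psi^\pm e^{(1-2\alpha)F_1(x)+2G(x)}\quad(\pm x>0),\qquad \mu(dx):=m(x)dx,\qquad S(x):=\int_{x_0}^x\frac{dy}{m(y)} . \tag{2}
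$$
We write $J_t(\psi):=\int_0^t\psi(\xi_s)ds$ and $\tau_v:=\inf\{t:F_1(\xi_t)\ge v\}$.

**Lemma 1:** Equation (1) has a non-exploding solution with unique law $Q^b$. It is transient for $\alpha<0$, null recurrent for $0\le\alpha\le1$, and ergodic for $\alpha>1$. Under $Q^b$, the log-likelihood ratio process of $Q^{b'}$ to $Q^b$ is
$$
\int_0^t(b'-b)(\xi_s)\,dW_s-\tfrac12J_t\big((b'-b)^2\big). \tag{3}
$$
For $-K\le\alpha\le\frac12$, $v\ge F_1(x_0)+1$ and $n\ge1$,
$$
E_b\tau_v\le Ce^{2v},\qquad Q^b(\tau_v\le n)\le Cne^{-2v}. \tag{4}
$$

The next lemma provides both the optimal weight and the least favourable nuisance. For $\alpha,\rho>0$ and a bounded Lipschitz function $w$, put
$$
A(w)=\int_0^\infty we^{-2\alpha v}dv,\qquad \kappa(w)=\int_0^\infty w^2e^{-2\alpha v}dv,\qquad B(w)=\frac1\rho\int_0^\infty|w'-2\alpha w|\,e^{-(2\alpha+\rho)v}dv .
$$

**Lemma 2:** There are $0<v_1<v_2$ and $c>0$, continuous in $(\alpha,\rho)\in(0,\infty)^2$, such that
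$$
w_{\alpha,\rho}(v):=\begin{cases}0,&v\le0,\\ 1-e^{-\rho v},&0\le v\le v_1,\\ c\,e^{2\alpha v},&v_1\le v\le v_2,\\ 1+e^{-\rho v},&v\ge v_2\end{cases}
$$
is Lipschitz, and $w=w_{\alpha,\rho}$ satisfies

i) $\big|\int_v^\infty(1-w)\big|\le e^{-\rho v}/\rho$ for all $v\in\mathbb R$;

ii) $A(w)=\kappa(w)+B(w)$.

From now on $w_{\alpha,\rho}$ is the function constructed in the proof. Our exact constants enter through
$$
\iota(\delta)=\iota_{\alpha,\rho,L}(\delta):=\kappa(w_{\alpha,\rho})\;\delta^2\Big(\frac{\delta}{\rho L}\Big)^{2\alpha/\rho}. \tag{5}
$$
For example, $\kappa(w_{\alpha,\rho})\approx0.272$ when $\alpha=\frac12$ and $\rho=1$.

Take a level $u\ge1$ and a Lipschitz weight $w:\mathbb R\to[0,2]$ vanishing on $(-\infty,0]$. Define
$$
\phi:=f_1\cdot w(F_1-u),\qquad \widehat\alpha_n(w,u):=\frac12-\frac{\int_0^n\phi(\xi_t)\,d\xi_t}{J_n(\phi f_1)},\qquad s_n(w,u):=\frac{J_n(\phi^2)^{1/2}}{J_n(\phi f_1)} . \tag{6}
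$$
Quotients with denominator zero are set to zero. With an indicator in place of $w$, this would be the estimator of [HK 03] which discards a compact set.

We also need a preliminary estimator. With $H_n:=\frac12\log n$, $u_0:=\sqrt{\log n}$ and $w_0(v):=(v\vee0)\wedge1$, put
$$
\ell_t:=\tfrac12J_t\big(f_1^2\,1_{\{u_0\le F_1\le u_0+1\}}\big),\qquad D_t:=J_t\big(f_1^2\,w_0(F_1-u_0)\big),\qquad \widetilde\alpha_n:=\frac{\ell_n-(H_n-u_0)}{D_n}. \tag{7}
$$

The function $g$ itself need not be small. A transformation in the manner of Zvonkin [Zv 74] expresses the errors through $G$ alone.

**Proposition 1:** For $\phi$ as in (6), put $M_t:=\int_0^t[\phi e^{-2G}](\xi_s)dW_s$ and
$$
q(x):=\tfrac12f_1^2(x)\big\{(w'-2\alpha w)(F_1(x)-u)+x^{-2}w(F_1(x)-u)\big\}.
$$
Then, $Q^b$-almost surely,
$$
\int_{x_0}^{\xi_t}\phi e^{-2G}dx=M_t+J_t(e^{-2G}q), \tag{8}
$$
and on $\{J_n(\phi f_1)>0\}$
$$
\big(\alpha-\widehat\alpha_n(w,u)\big)J_n(\phi f_1)=M_n+\int_{x_0}^{\xi_n}\phi\,(1-e^{-2G})\,dx-J_n\big((1-e^{-2G})q\big). \tag{9}
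$$

### 1.2 The proofs

**Proof of lemma 1:** Existence and uniqueness in law up to explosion, and the classification through $S$ and $\mu$, are classical ([KS 91], section 5.5). By (2), $m(x)\asymp(1+|x|)^{1-2\alpha}$. Hence $S$ maps onto $\mathbb R$ exactly when $\alpha\ge0$, in which case there is no explosion. The measure $\mu$ is finite exactly when $\alpha>1$.

For $-K\le\alpha\le\frac12$, the function $\zeta(x)=2\int_0^x m(y)^{-1}\int_0^ym(z)\,dz\,dy$ solves $\frac12\zeta''+b\zeta'=1$, and $\zeta(x)\asymp x^2$ uniformly. The identity $E_b\zeta(\xi_{t\wedge\tau_v})=\zeta(x_0)+E_b(t\wedge\tau_v)$ gives (4) and excludes explosion. Since the drifts are locally bounded, (3) follows from Girsanov's theorem by localization. □

**Proof of lemma 2:** The construction is a taut string, cf. [DK 01]. Put $\gamma=\rho/(2\alpha)$ and $h_\pm(y)=\log y\pm y^{-\gamma}/\gamma$ for $y>0$, so that $h_\pm'(y)=(1\mp y^{-\gamma})/y$. The function $h_-$ is strictly concave. The function $h_+$ is minimal at $1$, strictly convex up to $y^*=(1+\gamma)^{1/\gamma}$, and concave beyond $y^*$.

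For $y_1\in(1,y^*]$ let $l$ be the tangent to $h_+$ at $y_1$, with slope $c>0$. Let $y_2>y_1$ solve $h_-'(y_2)=c$, and put
$$
d(y_1):=\min(l-h_-)=(l-h_-)(y_2).
$$
Then $d'(y_1)=h_+''(y_1)(y_2-y_1)>0$ on $(1,y^*)$. We have $d(1+)=-\infty$, since the slope tends to zero and $h_-$ is unbounded above. We have $d(y^*)>0$, since that tangent dominates $h_+$ on $[y^*,\infty)$. So $d$ has a unique zero $y_1\in(1,y^*)$, which is continuous in $\gamma$. We fix this value.

Let $h$ equal $h_+(1)$ on $(0,1]$, $h_+$ on $[1,y_1]$, $l$ on $[y_1,y_2]$, and $h_-$ on $[y_2,\infty)$. Then $h$ is $C^1$ and $h_-\le h\le h_+$. Only $l\le h_+$ on $[y_1,y_2]$ needs an argument. It holds up to $y^*$ by convexity. If $y_2>y^*$, then $h_+-l$ is concave on $[y^*,y_2]$ and nonnegative at both ends.

Substitute $y=e^{2\alpha v}$ and $y_j=e^{2\alpha v_j}$, and put $w(v):=yh'(y)$. This function has the stated form, and
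$$
\Delta(v):=\int_v^\infty(1-w)=\frac{h(y)-\log y}{2\alpha}.
$$
This proves i), with $\Delta=e^{-\rho v}/\rho$ on $[0,v_1]$ and $\Delta=-e^{-\rho v}/\rho$ on $[v_2,\infty)$. The function $k(v):=w(v)e^{-2\alpha v}=h'(y)$ increases from $0$ on $[0,v_1]$, is constant on $[v_1,v_2]$, and then decreases to $0$. Therefore
$$
A(w)-\kappa(w)=-\int_0^\infty k\Delta'=\int_0^\infty k'\Delta=\frac1\rho\int_0^\infty|k'|e^{-\rho v}dv=B(w).\qquad□
$$

**Proof of proposition 1:** From $f_1'=f_1^2(x^{-2}-1)$ we get $q=\frac12\phi'+\vartheta f_1\phi$. The function $\phi e^{-2G}$ is locally Lipschitz, because $\phi$ vanishes near $0$. Almost everywhere,
$$
\tfrac12(\phi e^{-2G})'+b\,\phi e^{-2G}=e^{-2G}q.
$$
Itô's formula holds for functions with locally Lipschitz derivative, and gives (8). It also gives
$$
\int_0^n\phi(\xi_t)d\xi_t-\vartheta J_n(\phi f_1)=\int_{x_0}^{\xi_n}\phi\,dx-J_n(q).
$$
Combining this with (8) yields (9). □

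## 2 Convergence

We need limit theorems which are uniform over the drift and over integrands moving to infinity. In this section $\alpha$ ranges over a compact subset of $(0,\infty)$. The symbols $O_P$ and $o_P$ are uniform in $\alpha,\rho,L$ and $b\in\mathcal B(\alpha,\rho,L)$.

### 2.1 Additive functionals and martingales at high levels

Let $c_n$ solve $c_n\,\mu\{|S|\le c_n\}=n$. Let $N_n$ be $\Psi$ times the occupation density of $(\xi_t)_{t\le n}$ with respect to $\mu$, evaluated at $x_0$. It plays the role of the sample size.

Fix $\varepsilon_0>0$. A level $u$ is *admissible* if $u\ge\sqrt{\log n}$ and $2\alpha u\le((\alpha\wedge1)-\varepsilon_0)\log n$. A pair $(w,u)$ is admissible if, in addition, $w=w_{a,r}$ with $(a,r)$ in a fixed compact subset of $(0,\infty)^2$. Put $Z_n(w,u):=M_n/J_n(\phi^2)^{1/2}$.

**Lemma 3:** a) We have $\log c_n/\log n\to\alpha\wedge1$ uniformly, and $\log(N_n/c_n)=O_P(1)$.

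b) Simultaneously for all admissible $u$ and all measurable $\chi$ with $|\chi|\le1_{[0,\infty)}$,
$$
J_n\big(f_1^2\,\chi(F_1-u)\big)=N_ne^{-2\alpha u}\Big\{\int_0^\infty\chi(v)e^{-2\alpha v}dv+o_P\big((\log n)^{-2}\big)\Big\}.
$$

c) Over a deterministic family of $O(\log n\,\log\log n)$ admissible pairs, $\max|Z_n|\le\sqrt{2\log\log n}+1$ with probability tending to one, uniformly in $b$. Over $O(\log\log n)$ such pairs, $\max|Z_n|=o_P(\sqrt{\log\log n})$.

Define norming constants
$$
a_n:=\frac{\Gamma(\alpha)}{\Gamma(1-\alpha)}(2n)^\alpha\ \ (\alpha<1),\qquad a_n:=\frac{2n}{\log n}\ \ (\alpha=1),\qquad a_n:=\frac{2n}{\int(1+x^2)^{1/2-\alpha}dx}\ \ (\alpha>1). \tag{10}
$$
For $\alpha<1$ let $V$ be the Mittag-Leffler variable of [HZ 17], that is, the time at which the subordinator with Laplace exponent $z^\alpha$ crosses level $1$. Its law is continuous. For $\alpha\ge1$ put $V:=1$. Let $Z$ be standard normal and independent of $V$.

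Let $U_n(\alpha,\rho,L)$ be the union of the classes $\mathcal B(\alpha',\rho,L)$ over $|\alpha'-\alpha|\le(\log n)^{-2}$. If $\alpha>1$, and only then, we also require $\sup|G|\le(\log n)^{-2}$, because in that case the limit of $N_n/n$ depends on $g$.

**Lemma 4:** Fix $\alpha>0$. For any $b_n\in U_n(\alpha,\rho_n,L_n)$ and deterministic admissible pairs $(w_n,u_n)$,
$$
\big(Z_n(w_n,u_n),\,N_n/a_n\big)\longrightarrow(Z,V)\quad\text{in law under }Q^{b_n}.
$$
The same holds if $M_n$ is replaced by $\int_0^n\phi(\xi_t)dW_t$.

**Proposition 2:** We have $\widetilde\alpha_n-\alpha=o_P((\log n)^{-2})$. Simultaneously for all admissible $(w,u)$, with $\delta:=\rho Le^{-\rho u}$,
$$
\alpha-\widehat\alpha_n(w,u)=s_nZ_n+R_n,\qquad |R_n|\le\Big(\frac{B(w)}{A(w)}+o_P(1)\Big)\delta. \tag{11}
$$
If moreover $w=w_{a,r}$ with $(a,r)-(\alpha,\rho)\to0$, then, writing $A,\kappa$ for the values at $w_{\alpha,\rho}$,
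$$
|R_n|\le\Big(1-\frac\kappa A+o_P(1)\Big)\delta,\qquad s_n=\Big(\frac\kappa A+o_P(1)\Big)\frac{\delta}{\sqrt{N_n\,\iota(\delta)}}. \tag{12}
$$

### 2.2 The proofs

**Proof of lemma 3:** 1) The local martingale $S(\xi)/c_n$ is a time change of a Brownian motion $\beta$ starting at $0$. Let $\lambda_s^y$ be the occupation density of $\beta$, and let $\sigma_n$ be the Brownian time corresponding to $n$. The occupation formula gives
$$
J_n(\psi)=c_n\int\psi(x)\,\lambda_{\sigma_n}^{S(x)/c_n}\mu(dx),\qquad N_n=\Psi c_n\lambda^0_{\sigma_n}. \tag{13}
$$
Let $\nu_n$ be the image of $(c_n/n)\mu$ under $S/c_n$. Then $\nu_n[-1,1]=1$, and $\sigma_n$ is the unique solution $s$ of $\int\lambda_s^y\,\nu_n(dy)=1$. Hence $\underline\sigma\le\sigma_n\le\overline\sigma$, where
$$
\underline\sigma:=\inf\{s:|\beta_s|\vee\sup_y\lambda_s^y\ge1\}>0,\qquad\overline\sigma:=\inf\{s:\inf_{|y|\le1}\lambda_s^y\ge1\}<\infty .
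$$
We realize all the diffusions on one Brownian motion $\beta$, so that these bounds depend on neither $n$ nor $b$. (Related deterministic equivalents appear in [LL 08].) This proves the second claim in a). The first follows from $|S(x)|\asymp|x|^{2\alpha}$ and $\mu[-|x|,|x|]=|x|^{(2-2\alpha)_++o(1)}$ for large $|x|$.

2) On the half-line $\pm x>0$ substitute $v=F_1(x)-u$. Since $|f_1|=e^{-F_1}(1-e^{-2F_1})^{1/2}$, we have for $v\ge0$
$$
f_1^2\,d\mu=\Psi^\pm e^{-2\alpha(u+v)}\big(1+O(e^{-(\rho\wedge2)u})\big)dv. \tag{14}
$$
By Hölder continuity of local time ([RY 99], VI.1.8), there is a finite random $C_\beta$ with $|\lambda_s^y-\lambda_s^0|\le C_\beta|y|^{1/3}$ for all $y$ and all $s\le\overline\sigma$. For admissible $u$ and large $n$ we have $|S(x)|/c_n\le n^{-\varepsilon_0/2}e^{2\alpha v}$. Inserting these bounds in (13) proves b), with remainder $O_P(e^{-(\rho\wedge2)\sqrt{\log n}}+n^{-\varepsilon_0/6})$.

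3) For a Brownian motion $W'$, $R>1$ and $z\ge1$,
$$
P\Big(\sup_{1/R\le s\le R}|W'_s|/\sqrt s>z\Big)\le C_R\,z^2e^{-z^2/2}. \tag{15}
$$
To see this, cover $[1/R,R]$ by $O(z^2)$ intervals $[s,(1+z^{-2})s]$ and apply the exponential maximal inequality on each.

By a) and b), all the ratios $\langle M\rangle_n/(c_ne^{-2\alpha u})$ lie in $[1/R,R]$ with probability close to one if $R$ is large. Also $\langle M\rangle_n/J_n(\phi^2)=1+O(e^{-\rho u})$. Write each $M$ as a time-changed Brownian motion and sum (15) over the family. The choices $z=\sqrt{2\log\log n}+\frac12$ and $z=(\log\log n)^{1/4}$ give the two claims in c). □

**Proof of lemma 4:** 1) Passing to subsequences, we may assume that the constants $\Psi^\pm$ converge. Note that $n^{\alpha(b_n)-\alpha}\to1$.

Let $\alpha<1$. By (2), for $z>0$,
$$
|S(\pm z\sqrt n)|\sim\frac{z^{2\alpha}n^\alpha}{2\alpha\Psi^\pm},\qquad\mu\big(\pm[0,z\sqrt n]\big)\sim\frac{\Psi^\pm z^{2-2\alpha}n^{1-\alpha}}{2-2\alpha}.
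$$
So $c_n/n^\alpha$ has a positive limit, and $\nu_n$ converges vaguely to a measure $\nu$ with positive density. The functions $s\mapsto\int\lambda_s^y\nu_n(dy)$ converge to the continuous, strictly increasing function $\int\lambda_s^y\nu(dy)$. Thus $\sigma_n$ and $N_n/a_n$ converge almost surely, with limits depending only on $\beta$, $\alpha$ and $\lim\Psi^\pm$.

The same limits arise for a fixed drift with $g(x)=(d_1+d_2x)e^{-x^2}$ and suitable $d_1,d_2$. For that drift, theorem 1 of [HZ 17] states that $\Psi J_n(1_{[0,1]})/a_n\to\mu[0,1]\,V$ in law. By (13), the limit of $N_n/a_n$ has the law of $V$.

Let $\alpha\ge1$. For every $y>0$, the mass $\mu\{|S|\le yc_n\}$ is equivalent to $\frac12\Psi\log n$ if $\alpha=1$. If $\alpha>1$, it tends to $\int(1+x^2)^{1/2-\alpha}dx$, and $\Psi\to2$. In both cases $\nu_n$ tends vaguely to the unit mass at $0$, and $\Psi c_n\sim a_n$. Hence $\lambda_{\sigma_n}^0\to1$ and $N_n/a_n\to1$.

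2) Divide $M_n$ by $(c_n\mu(\phi^2e^{-4G}))^{1/2}$. The result is $X^n_{\sigma_n}$, where $X^n=\int\theta_n(\beta)d\beta$ and $\int\theta_n^2dy=1$. By (14) and admissibility, $\theta_n^2\,dy$ tends weakly to the unit mass at $0$. By Cauchy–Schwarz, $\theta_n\to0$ locally in $L^1$. So, almost surely and locally uniformly in $s$,
$$
\langle X^n\rangle_s\to\lambda_s^0,\qquad\langle X^n,\beta\rangle_s\to0.
$$
We use the asymptotic version of Knight's theorem ([RY 99], XIII.2.3). It says that if the mixed bracket of two such martingales, taken at the inverse of either bracket, tends to zero in probability, then their Dambis–Dubins–Schwarz Brownian motions are asymptotically independent. Thus the Brownian motion of $X^n$ is asymptotically independent of $\beta$, and so of any fixed measurable functional of $\beta$. By step 1), $\langle X^n\rangle_{\sigma_n}$ and $N_n/a_n$ converge to positive functionals of this kind. This proves the joint convergence.

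Finally, omitting the factor $e^{-2G}$ changes $M$ by a martingale whose bracket is $o_P(c_ne^{-2\alpha u})$. □

**Proof of proposition 2:** We have $\frac12\int_0^1e^{-2\alpha v}dv=\alpha A(w_0)$. So lemma 3 gives $\ell_n/D_n=\alpha+o_P((\log n)^{-2})$, and $D_n$ grows like a power of $n$. This proves the first claim.

In (9), the second term on the right is $O(e^{-\rho u})$. For the third, use $|1-e^{-2G}|\le(2+o(1))Le^{-\rho F_1}$ on $\{F_1\ge u\}$. Lemma 3 b) then bounds it by $\delta N_ne^{-2\alpha u}(B(w)+o_P(1))$. The same lemma gives
$$
J_n(\phi f_1)=N_ne^{-2\alpha u}(A(w)+o_P(1)),\qquad J_n(\phi^2)=N_ne^{-2\alpha u}(\kappa(w)+o_P(1)), \tag{16}
$$
and $N_ne^{-2\alpha u}\to\infty$. This proves (11).

By dominated convergence, $A$, $\kappa$ and $B$ at $w_{a,r}$ are continuous in $(a,r,\alpha,\rho)$. Now (12) follows from lemma 2 ii) and $\iota(\delta)=\kappa\delta^2e^{-2\alpha u}$. □

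## 3 Minimax bounds and optimal estimator sequences

### 3.1 Exact risks for known and unknown decay of the nuisance

Put $\eta_n:=1/\log\log n$. Let $\bar\alpha_n$ be a point of the grid $\{\eta_n,2\eta_n,\dots\}$ nearest to $\widetilde\alpha_n$. Given $(\rho,L)$ and a tolerance $\delta_n$, define
$$
T_n^*:=\widehat\alpha_n(w_{\bar\alpha_n,\rho},u_n),\qquad\text{where }\ \rho Le^{-\rho u_n}=\delta_n.
$$

**Theorem 1:** Fix $\alpha>0$, $\rho$ and $L$. With notations (5) and (10), let $a_n\,\iota(\delta_n)\to I\in(0,\infty)$. Then
$$
\lim_{n\to\infty}\ \inf_{T_n}\ \sup_{b\in U_n(\alpha,\rho,L)}\ \max_\pm\ Q^b\big(\pm(T_n-\alpha(b))>\delta_n\big)=P\big(Z>\sqrt{IV}\big).
$$
The infimum extends over all estimators based on $(\xi_t)_{t\le n}$. The sequence $T_n^*$ attains the limit.

Here $\delta_n\asymp a_n^{-\rho/(2\alpha+2\rho)}$, and the limit decreases from $\frac12$ to $0$ as $I$ grows. This gives the last three rows of the table. The exponent vanishes as $\rho\downarrow0$, so mere convergence of the primitive of $g$ allows no uniform polynomial rate.

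We now define an estimator $T_n^{**}$ which uses only $K$. If $\widetilde\alpha_n\le\eta_n$, put $T_n^{**}:=\widetilde\alpha_n$. Otherwise consider the grid points $u$ for which
$$
r(u):=(\bar\alpha_n\wedge1)\frac{\log n}{2u}-\bar\alpha_n\ \in\ \Big[\frac1{2K},\,2K\Big].
$$
To each of them attach the interval
$$
\mathcal I_u:=\big[\widehat\alpha_n(w,u)-z_ns_n(w,u),\ \widehat\alpha_n(w,u)+z_ns_n(w,u)\big],\qquad w=w_{\bar\alpha_n,r(u)},\quad z_n:=\sqrt{2\log\log n}+2.
$$
Starting from $\widetilde\alpha_n$, project successively onto these intervals, in order of increasing $u$. Let $T_n^{**}$ be the maximum of the final point and $\eta_n$.

**Theorem 2:** a) Let $r_n$ solve $N_n\,\iota(r_n)=2\log\log n$. For every $\varepsilon>0$,
$$
Q^b\big(|T_n^{**}-\alpha|>(1+\varepsilon)r_n\big)\to0,
$$
uniformly over $b\in\mathcal B(\alpha,\rho,L)$, over $\rho,L\in[1/K,K]$, and over $\alpha$ in compact subsets of $(0,\infty)$.

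b) Fix $\alpha>0$, $L$ and $I>0$, with $I\ne1$ if $\alpha\ge1$. Define $\delta_n(\rho)$ by $a_n\,\iota_{\alpha,\rho,L}(\delta_n(\rho))=2I\log\log n$, and put
$$
\mathcal R_n(T_n,\rho):=\sup_{b\in U_n(\alpha,\rho,L)}Q^b\big(|T_n-\alpha(b)|>\delta_n(\rho)\big).
$$
Then for $1/K\le\rho_1<\rho_2\le K$,
$$
\lim_{n\to\infty}\ \inf_{T_n}\ \sup_{\rho_1\le\rho\le\rho_2}\mathcal R_n(T_n,\rho)=P(IV<1).
$$
The one sequence $T_n^{**}$ attains this limit for all such $\alpha,L,I$.

c) In the setting of b), take any estimators $T_n$ and any $\varepsilon>0$. The set of $\rho\in[1/K,K]$ with $\mathcal R_n(T_n,\rho)<P(IV<1)-\varepsilon$ has outer Lebesgue measure tending to zero.

By Itô's formula, $\int_0^n\phi(\xi_t)d\xi_t=\int_{x_0}^{\xi_n}\phi\,dx-\frac12J_n(\phi')$. So our estimators depend only on $\xi_n$ and on functionals $J_n(\psi)$.

**Theorem 3:** Replace every $J_n(\psi)$ in $\widetilde\alpha_n$, $T_n^*$ and $T_n^{**}$ by $\sum_{i=0}^{n-1}\psi(\xi_i)$. The resulting estimators retain the properties stated in theorems 1 and 2.

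### 3.2 The proofs

**Least favourable drifts:** Fix $\alpha>0$ and put $b_0:=(\frac12-\alpha)f_1$. Let $\delta$ depend on $n$ so that $1/C\le a_n\iota(\delta)\le C\log\log n$. Define $u$ by $\rho Le^{-\rho u}=\delta$. Then
$$
(2\alpha+2\rho)u=-\log\iota(\delta)+O(1), \tag{17}
$$
so $u$ is admissible if $\varepsilon_0$ is small. With $\phi=f_1w_{\alpha,\rho}(F_1-u)$, put
$$
b^\pm:=b_0\mp\delta\phi. \tag{18}
$$
These drifts have index $\alpha\pm\delta$ and nuisance $\pm\delta f_1\cdot(1-w_{\alpha,\rho})(F_1-u)$. By lemma 2 i),
$$
|G|=\delta\,|\Delta(F_1-u)|\le Le^{-\rho F_1},\qquad \sup|G|\le\delta(u+1/\rho).
$$
Thus $b^\pm\in U_n(\alpha,\rho,L)$ for large $n$. Within $U_n$, replacing $\alpha$ by $\alpha(b)$ changes $\iota(\delta)$ only by a factor $1+o(1)$. So lemma 4 and (16) give, under $Q^{b^\pm}$ and along any sequence of values of $\rho$,
$$
\Big(\frac{\int_0^n\phi(\xi_t)dW_t}{J_n(\phi^2)^{1/2}},\ \frac{\delta^2J_n(\phi^2)}{a_n\iota(\delta)}\Big)\longrightarrow(Z,V). \tag{19}
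$$

**Proof of theorem 1:** 1) Let $b_n\in U_n(\alpha,\rho,L)$. With probability tending to one, $\bar\alpha_n$ is one of the at most three grid points $a$ with $|a-\alpha(b_n)|\le\eta_n$. For each of them, $Z_n(w_{a,\rho},u_n)-Z_n(w_{\alpha,\rho},u_n)=o_P(1)$. Indeed, by lemma 3 b) the difference of the two martingales has bracket $o_P(c_ne^{-2\alpha u_n})$.

By (11) and (12), the event $\pm(T_n^*-\alpha(b_n))\ge\delta_n$ therefore implies
$$
\mp Z_n(w_{\alpha,\rho},u_n)\ge\sqrt{N_n\iota(\delta_n)}+o_P(1).
$$
By lemma 4, the probability of the latter event tends to $P(Z>\sqrt{IV})$.

2) Use (18) with $\delta=(1+\varepsilon)\delta_n$, and put $I'=(1+\varepsilon)^{2+2\alpha/\rho}I$. Twice the risk of $T_n$ is at least
$$
Q^{b^+}(T_n\le\alpha)+Q^{b^-}(T_n>\alpha)\ \ge\ Q^{b^+}(\Lambda\le0)+Q^{b^-}(\Lambda>0),
$$
by the Neyman–Pearson lemma. Here $\Lambda$ is the log-likelihood ratio of $Q^{b^+}$ to $Q^{b^-}$. By (3), under $Q^{b^\pm}$ it equals $-2\delta\int_0^n\phi(\xi_t)dW_t\pm2\delta^2J_n(\phi^2)$. By (19), both probabilities on the right tend to $P(Z>\sqrt{I'V})$. Let $\varepsilon\downarrow0$. □

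**Proof of theorem 2:** 1) We prove a). All statements in this step hold with probability tending to one, uniformly.

Since $\bar\alpha_n$ takes one of three deterministic values, the estimator uses pairs from a deterministic family of $O(\log n\log\log n)$ admissible pairs. By lemma 3 c) and (11), every $\mathcal I_u$ contains the point $\alpha-R_n(u)$, where $R_n(u)$ is the remainder at level $u$.

Let $u^*$ be the smallest multiple of $\eta_n$ with $\rho Le^{-\rho u^*}\le r_n$. Then $\rho Le^{-\rho u^*}\sim r_n$, and
$$
(2\alpha+2\rho)u^*=\log(c_n/\log\log n)+O_P(1).
$$
This has two consequences. First, $r(u)-\rho\to0$ uniformly on $|u-u^*|\le\sqrt{\log n}$. So $u^*$ is among the levels used, and (12) applies on that range. Second, with probability arbitrarily close to one, $u^*$ lies in a deterministic set of $O(\log\log n)$ grid points. So $Z_n=o_P(z_n)$ at $u^*$, by lemma 3 c). Every point of $\mathcal I_{u^*}$ is therefore at distance at most
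$$
|R_n|+(z_n+|Z_n|)s_n\le\Big(1-\frac\kappa A+\frac\kappa A+o_P(1)\Big)r_n
$$
from $\alpha$. Thus $\mathcal I_{u^*}\subset\mathcal J:=[\alpha-(1+\varepsilon)r_n,\alpha+(1+\varepsilon)r_n]$.

For $u^*<u\le u^*+\sqrt{\log n}$, (12) gives $|R_n(u)|\le r_n$. For larger $u$, (11) gives $|R_n(u)|\le Cr_ne^{-\rho\sqrt{\log n}}\le r_n$. So every later interval $\mathcal I_u$ meets $\mathcal J$.

After the projection onto $\mathcal I_{u^*}$, the current point lies in $\mathcal J$. Projecting a point of $\mathcal J$ onto an interval which meets $\mathcal J$ gives a point of $\mathcal J$ again. Hence $T_n^{**}\in\mathcal J$.

2) We prove the upper bound in b). Along any $b_n\in U_n(\alpha,\rho_n,L)$, lemma 4 gives
$$
\Big(\frac{\delta_n(\rho_n)}{r_n}\Big)^{2+2\alpha(b_n)/\rho_n}=\frac{N_n\,\iota(\delta_n(\rho_n))}{2\log\log n}\longrightarrow IV.
$$
Apply a), let $\varepsilon\downarrow0$, and use $P(IV=1)=0$.

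3) We prove c), which implies the lower bound in b). Fix $\varepsilon'\in(0,1)$. Let $b_\rho$ be the drift $b^+$ of (18) with $\delta=(1+\varepsilon')\delta_n(\rho)$. Put $E_\rho:=\{|T_n-\alpha(b_\rho)|\le\delta_n(\rho)\}$. On $E_\rho$ we have $\varepsilon'\le(T_n-\alpha)/\delta_n(\rho)\le2+\varepsilon'$, hence
$$
\log(T_n-\alpha)=-\frac{\rho}{2\alpha+2\rho}\log\frac{a_n}{\log\log n}+O(1).
$$
For a given path, the values of $\rho$ for which $E_\rho$ occurs thus lie in an interval of length $O(1/\log n)$. By Fubini's theorem, $\int_{1/K}^K Q^{b_0}(E_\rho)\,d\rho=O(1/\log n)$.

Let $\Lambda_\rho$ be the log-likelihood ratio of $Q^{b_\rho}$ to $Q^{b_0}$. Then
$$
Q^{b_\rho}(E_\rho)\le(\log n)^{1-\varepsilon'}Q^{b_0}(E_\rho)+Q^{b_\rho}\big(\Lambda_\rho>(1-\varepsilon')\log\log n\big).
$$
The first term tends to zero in $L^1(d\rho)$. Under $Q^{b_\rho}$ we have $\Lambda_\rho=-\delta\int_0^n\phi(\xi_t)dW_t+\frac12\delta^2J_n(\phi^2)$. By (19), the second term is at most
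$$
P\big((1+\varepsilon')^{2+2\alpha K}IV\ge1-\varepsilon'\big)+o(1),
$$
uniformly in $\rho$. As $\varepsilon'\downarrow0$ this probability tends to $P(IV\ge1)$. Since $\mathcal R_n(T_n,\rho)\ge1-Q^{b_\rho}(E_\rho)$, c) follows. □

**Proof of theorem 3:** 1) For bounded $\psi\in L^2(\mu)$ put $\zeta_i:=\psi(\xi_i)-\int_i^{i+1}\psi(\xi_t)dt$. We first start the process from the possibly infinite measure $\mu$ and use spectral calculus, as in [AC 18]. The semigroup is self-adjoint on $L^2(\mu)$. With $\pi_\psi$ the spectral measure of $\psi$, we have for $j\ge1$
$$
E_\mu(\zeta_0\zeta_j)=\int_{[0,\infty)} e^{-zj}\Big(1-\int_0^1e^{zs}ds\Big)\Big(1-\int_0^1e^{-zs}ds\Big)\pi_\psi(dz)\le0.
$$
Hence $E_\mu(\sum_{i<k}\zeta_i)^2\le4k\,\mu(\psi^2)$.

2) Let $p_t(x,y)$ be the continuous symmetric transition density with respect to $\mu$ ([IM 65], section 4.11). The function $p(t):=p_t(x_0,x_0)$ is decreasing and convex. For $t\le n$,
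$$
t\,p(t)\le\int_0^np(s)ds=c_nE\lambda^0_{\sigma_n}\le c_nE\lambda^0_{\overline\sigma}\le Cc_n.
$$
Here $\lambda^0_{\overline\sigma}$ has geometric tails, by the strong Markov property at inverse local times. Moreover,
$$
\tfrac12\int(\partial_yp_t(x_0,y))^2\mu(dy)=-p'(2t)\le p(t)/t.
$$
Cauchy–Schwarz gives $|p_t(x_0,y)-p(t)|^2\le2|S(y)|p(t)/t$. Hence $p_t(x_0,y)\le Cc_n(\log n)/t$ whenever $|S(y)|\le c_n(\log n)^2$.

The event $\Omega_n$ that the path stays in this set up to time $n$ has probability tending to one, since $\sigma_n\le\overline\sigma$. Split $1\le i<n$ into dyadic blocks. Apply the Markov property at the start of each block, then the density bound and step 1). This gives
$$
\Big\|1_{\Omega_n}\sum_{i<n}\zeta_i\Big\|_{L^2(Q^b)}\le2\sup|\psi|+C(\log n)^{3/2}\big(c_n\mu(\psi^2)\big)^{1/2}. \tag{20}
$$

3) By (20), the relative errors in $\ell_n$ and $D_n$ are polynomially small. So still $\widetilde\alpha_n-\alpha=o_P((\log n)^{-2})$.

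All other functionals have $\psi\in\{\phi',\phi f_1,\phi^2\}$ at levels $u\ge\varepsilon\log n$, for some $\varepsilon>0$. For these, $\sup|\psi|\le Ce^{-2u}$ and $\mu(\psi^2)\le Ce^{-(2+2\alpha)u}$. Apply Chebyshev's inequality and sum over the $O(\log n\log\log n)$ pairs. All errors are then simultaneously $O_P\big(n^{-\varepsilon/2}(c_ne^{-2\alpha u})^{1/2}\big)$.

By (16), both $\widehat\alpha_n$ and $s_n$ change by $O_P(n^{-\varepsilon/2})\,s_n$. This amounts to adding $o_P(1)$ to every $Z_n$, which affects neither proof above. □

## 4 The boundaries of null recurrence

### 4.1 Deciding the type of the process

The *error* of a test between two sets of drifts is the sum of its two maximal error probabilities. We begin with the boundary to ergodicity.

**Theorem 4:** Fix $L$, and take $a_n$ and $\iota$ at $\alpha=1$. Let $\mathcal H^\pm(\rho,\delta)$ be the union of the classes $\mathcal B(\alpha,\rho,L)$ over $\alpha\in[1/K,K]$ with $\pm(\alpha-1)\ge\delta$.

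a) If $a_n\iota(\delta_n)\to I\in(0,\infty)$, the least error between $\mathcal H^-(\rho,\delta_n)$ and $\mathcal H^+(\rho,\delta_n)$ tends to $2P(Z>\sqrt I)$.

b) Take $\delta_n(\rho)$ and $\rho_1<\rho_2$ as in theorem 2 b). Consider the unions of $\mathcal H^-(\rho,\delta_n(\rho))$ and of $\mathcal H^+(\rho,\delta_n(\rho))$ over $\rho\in[\rho_1,\rho_2]$. The least error between them tends to $1$ if $I<1$. It tends to $0$ if $I>1$, and the sign of $T_n^{**}-1$ achieves this.

At the boundary to transience and beyond it, the information is spread over all levels up to $\frac12\log n$. Discarding the levels below $u_0$ then costs nothing to first order.

**Theorem 5:** Let $\mathcal B(\alpha)$ be the union of the classes $\mathcal B(\alpha,\rho,L)$ over $\rho,L\in[1/K,K]$.

a) Fix $h>0$. Consider the unions of $\mathcal B(\alpha)$ over $h/\log n\le\alpha\le K$ and over $-K\le\alpha\le-h/\log n$. The least error between them tends to
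$$
1-(1-e^{-h})\exp\Big(-\frac{h}{e^h-1}\Big). \tag{21}
$$
The test which decides for recurrence when $\widetilde\alpha_n>0$ attains (21) for every $h$. The limit is the same if $g=0$ is known.

b) If $b_n\in\mathcal B(\alpha_n)$ and $\alpha_n\log n$ is bounded, then $(\widetilde\alpha_n-\alpha_n)\log n$ is tight under $Q^{b_n}$. By a), this rate cannot be improved.

c) If $b_n\in\mathcal B(\alpha_n)$ and $\alpha_n\to\alpha\in(-K,0)$, then $\sqrt{\log n}\,(\widetilde\alpha_n-\alpha_n)\to\mathcal N(0,2|\alpha|)$ under $Q^{b_n}$. The model with $g=0$ is locally asymptotically normal at $\alpha$, with local scale $(\log n)^{-1/2}$ and information $1/(2|\alpha|)$. Thus $\widetilde\alpha_n$ attains the local asymptotic minimax bound [LY 90] of that model, for bounded continuous subconvex loss.

**Remark 1:** By construction, $T_n^{**}$ has the sign of $\widetilde\alpha_n$. In the situations b) and c), the two coincide with probability tending to one. So the single sequence $T_n^{**}$ attains the bounds of theorems 2, 4 b) and 5.

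### 4.2 The proofs

**Proof of theorem 4:** 1) The lower bound in a) is the Neyman–Pearson bound from the proof of theorem 1, with $\delta=\delta_n$.

For the upper bound, decide by the sign of $\widetilde\alpha_n-1$ if $|\widetilde\alpha_n-1|>\frac12(\log n)^{-2}$, and by the sign of $T_n^*-1$ otherwise. By proposition 2, the first rule errs with vanishing probability. Outside $U_n(1,\rho,L)$ it is used with probability tending to one. Inside $U_n(1,\rho,L)$, step 1) of the proof of theorem 1 applies.

2) Let $I>1$ in b). Inside $U_n(1,\rho,L)$, step 2) of the proof of theorem 2 gives $|T_n^{**}-\alpha(b)|<\delta_n(\rho)$ with probability tending to one. Outside this set, use theorem 2 a) and $r_n=o_P((\log n)^{-2})$.

3) Let $I<1$. We use a mixture argument familiar from adaptive testing, cf. [Sp 96]. Choose $k_n=\lfloor\log n/\log\log n\rfloor$ equally spaced values of $\rho$ in $[\rho_1,\rho_2]$. Let $\delta_j,u_j,\phi_j,b_j^\pm$ be the corresponding objects in (18), with $\delta=\delta_n(\rho)$. By (17), $|u_i-u_j|\ge c\log\log n$ for $i\ne j$ and some $c>0$.

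Fix a sign, and let $Y_j$ be the likelihood ratio of $Q^{b_j^\pm}$ to $Q^{b_0}$. Under $Q^{b_j^\pm}$, (19) gives $\log Y_j/\log\log n\to I$, uniformly in $j$. Put $C_{ij}:=\delta_i\delta_jJ_n(\phi_i\phi_j)$. The product $\phi_i\phi_j$ vanishes on $\{F_1\le u_i\vee u_j\}$, and $a_n\delta_i^2e^{-2u_i}\asymp\log\log n$. Hence lemma 3 b) gives, simultaneously for all $i\neq j$,
$$
C_{ij}=O_P\big(e^{-|u_i-u_j|}\log\log n\big)=o_P(\eta_n).
$$
So the event $E_j:=\{Y_j\le(\log n)^{(1+I)/2},\ \max_{i\ne j}C_{ij}\le\eta_n\}$ has $Q^{b_j^\pm}$-probability tending to one, uniformly in $j$.

Under $Q^{b_0}$, the variable $Y_iY_je^{-C_{ij}}$ is a stochastic exponential and has mean at most $1$. Therefore $\bar Y:=k_n^{-1}\sum_jY_j1_{E_j}$ satisfies
$$
E_{b_0}\bar Y\to1,\qquad E_{b_0}\bar Y^2\le e^{\eta_n}+k_n^{-1}(\log n)^{(1+I)/2}\to1.
$$
The density $k_n^{-1}\sum_jY_j$ dominates $\bar Y$ and has mean $1$, so it tends to $1$ in $L^1(Q^{b_0})$. Thus the mixtures for both signs approach $Q^{b_0}$ in total variation. Every test has error at least $1-o(1)$. □

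**Proof of theorem 5:** We argue along subsequences of $b_n\in\mathcal B(\alpha_n)$. If $\alpha_n$ has a positive limit, then $\widetilde\alpha_n>0$ with probability tending to one, by proposition 2. So assume $\lim\alpha_n\le0$, and let $\alpha_n\log n\to h'\in[-\infty,\infty]$. Put $v_\pm:=H_n\pm\log\log n$. By (4),
$$
Q^{b_n}(\tau_{v_-}\le n\le\tau_{v_+})\to1. \tag{22}
$$
Below, $v$ stands for either of $v_\pm$.

1) Let $h'>-\infty$, so that $\alpha_n\to0$. Put $\Sigma(v):=\int_0^ve^{2\alpha_nt}dt$. By (2), the image of $\{F_1<v\}$ under $S$ is an interval with endpoints equivalent to $\pm\Sigma(v)/\Psi^\pm$. As in (13),
$$
J_{\tau_v}(\psi)=\int\psi(x)\,\lambda^{S(x)}\mu(dx),
$$
where $\lambda^y$ now denotes the local time of a Brownian motion at its exit from this interval.

For an interval $(-d_1,d_2)$, the variable $\lambda^0$ is exponential with mean $2d_1d_2/(d_1+d_2)$. So $\Psi\lambda^0$ is exponential with mean equivalent to $2\Sigma(v)$. By Brownian scaling, $\sup_y\lambda^y=O_P(\lambda^0)$, and $\lambda^y/\lambda^0\to1$ in probability uniformly on sets $|y|\le o(\Sigma(v))$. This covers the image of $\{F_1\le u_0+1\}$, since $\Sigma(u_0+1)/\Sigma(v)=O(u_0/v)$. By (14),
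$$
2\ell_{\tau_v}=(1+o_P(1))\,e^{-2\alpha_nu_0}\,\Psi\lambda^0 .
$$
If $h'$ is finite, (22) and monotonicity of $\ell$ show that $\ell_n/H_n$ converges in law to an exponential variable $X_{h'}$ with mean $(e^{h'}-1)/h'$, read as $1$ at $h'=0$. If $h'=\infty$, then $\ell_n/H_n\to\infty$ in probability, because $e^{-2\alpha_nu_0}\Sigma(v)\ge\Sigma(v-u_0)$.

2) Let $\alpha_n<0$. For $\pm x>0$, the expected total occupation density at $x$ is at most $2|S(\pm\infty)-S(x)|\le Ce^{2\alpha_nF_1(x)}/|\alpha_n|$. Also $f_1^2d\mu\le Ce^{-2\alpha_nF_1}|dF_1|$. Hence, for $0\le t_1<t_2$,
$$
E_{b_n}J_\infty\big(f_1^21_{\{t_1\le F_1\le t_2\}}\big)\le C(t_2-t_1)/|\alpha_n|. \tag{23}
$$
In particular, $\ell_n/H_n\to0$ in probability if $h'=-\infty$.

3) We prove a). The event $\widetilde\alpha_n>0$ means $\ell_n>H_n-u_0$. The mean of $X_{h'}$ increases with $h'$. So steps 1) and 2) show that the error of this test tends to $P(X_h\le1)+P(X_{-h}>1)$, which equals (21).

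For the lower bound, take $g=0$ and $\alpha_n=\pm h/\log n$. By (22), it suffices to consider tests based on the path up to $\tau_{v_+}$. Use (3), Itô's formula for $F_1$, and $f_1'+f_1^2=(1+x^2)^{-2}$. The log-likelihood ratio of the recurrent to the transient law at time $\tau_{v_+}$ is then
$$
\frac{h}{\log n}\Big\{J_{\tau_{v_+}}\big((1+x^2)^{-2}\big)-2\big(v_+-F_1(x_0)\big)\Big\}.
$$
Here $\mu((1+x^2)^{-2})\to\int(1+x^2)^{-3/2}dx=2=\Psi$. By step 1), the log-likelihood ratio converges in law to $h(X_{\pm h}-1)$ under the two hypotheses. The Neyman–Pearson lemma gives the lower bound (21).

4) We prove b). By step 1), the numerator in (7) is $O_P(\log n)$. For small $\varepsilon>0$, with probability close to one, we have $\lambda^{S(x)}\ge\lambda^0/2$ on $\{F_1\le\varepsilon\log n\}$. On that event $D_{\tau_{v_-}}\ge c\,\varepsilon\lambda^0\log n$, by (14). So $(\log n)^2/D_n$ is tight, and b) follows.

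5) We prove c). By (23), $E_{b_n}\ell_\infty=O(1)$. Apply (8) with weight $w_0$ and level $u_0$ at time $\tau_v$:
$$
v-u_0+O(1)=M_{\tau_v}+(1+o(1))\,\ell_{\tau_v}+\big(|\alpha_n|+o(1/\log n)\big)D_{\tau_v}.
$$
The remainder terms here have deterministic bounds. Taking expectations gives $E_{b_n}D_{\tau_v}=O(\log n)$, and hence $M_{\tau_v}=O_P(\sqrt{\log n})$. It follows that $D_{\tau_v}/H_n\to1/|\alpha|$.

Since $\langle M\rangle_{\tau_v}=(1+o(1))D_{\tau_v}+O_P(1)$, the martingale central limit theorem yields
$$
\frac{|\alpha_n|D_{\tau_v}-(H_n-u_0)}{\sqrt{H_n}}\longrightarrow\mathcal N\big(0,1/|\alpha|\big).
$$
This holds for both $v=v_\pm$. By (22) and monotonicity, it holds with $D_n$ in place of $D_{\tau_v}$. Now
$$
\widetilde\alpha_n-\alpha_n=\frac{\ell_n+|\alpha_n|D_n-(H_n-u_0)}{D_n}
$$
gives the stated limit law. Finally, (23) shows that $J_n(f_1^2)=D_n+O_P(u_0)$. So $J_n(f_1^2)/\log n\to1/(2|\alpha|)$, and local asymptotic normality follows from (3). □
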